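# The Price of Eigenfunction Retention and Nestedness in Koopman Subspace Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace pruning searches a dictionary for a large subspace whose invariance proximity under the Koopman operator is at most a tolerance $\epsilon$. Two attractive features of current methods are that exact eigenfunctions survive and that the candidate subspaces are nested. This paper shows that, in the worst case, each feature conflicts with finding a large subspace, whatever the algorithm. Fix a bound $\kappa>1$ on the condition number of the operator on the dictionary, and let $\epsilon\to0$. We construct dictionaries in which no subspace meeting the tolerance strictly contains the span of the eigenfunctions, although a subspace of higher dimension has invariance proximity $\exp(-(1+o(1))\log^2\kappa/(4\epsilon^2))$. Over complex coefficients, this exponent is optimal, including its constant. The construction also shows that no eigenfunction-preserving method can guarantee more than a fraction $O(\epsilon^2\log(1/\epsilon))$ of the optimal dimension. A nested method can guarantee a fixed fraction at all tolerances only against subspaces of proximity $\exp(-\Omega(\epsilon^{-2}))$. Conversely, over complex coefficients, there is always a nested, eigenfunction-preserving family that matches the full dimension of every subspace of proximity at most $\exp(-C_\kappa\epsilon^{-2}\log(1/\epsilon))$. The lower bounds already hold for the scalar system $x^+=0.8x$.

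## I. Introduction

The Koopman operator describes a nonlinear system through its linear action on observables. A computable model keeps finitely many observables, and its accuracy depends on how nearly their span is invariant. Subspace pruning starts from a rich dictionary and discards directions until an invariance tolerance is met. Shah and Cortés [1] state the goal as keeping the largest possible dimension. Their algorithms never discard an exact eigenfunction, and they generate nested subspaces among which a designer can choose. They are not claimed to reach the optimal dimension, and one may hope that a better rule for discarding directions would come close while keeping these two properties. This paper shows that no such rule exists and quantifies what can be guaranteed instead.

### Literature Review

Extended Dynamic Mode Decomposition (EDMD) [2] projects the Koopman operator onto the span of a dictionary. Its worst relative one-step error is the invariance proximity of that span [3]. Symmetric Subspace Decomposition (SSD) [4] finds the maximal invariant subspace. Its tunable version, T-SSD, admits a positive tolerance, and containing the maximal invariant subspace is part of its specification [5, Problem 4.5]. Recursive Forward-Backward EDMD (RFB-EDMD) [6] also preserves exact eigenfunctions, as do the single and multiple principal vector algorithms (SPV, MPV) and their hybrid [1]. Other recent methods truncate the principal angles once [7] or select dictionary elements by PageRank [8]. We know of no lower bound in this literature that applies to every eigenfunction-preserving or every nested method.

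In numerical linear algebra, the failures of the related staircase algorithms are well studied [9], but those results concern particular algorithms. The question of what nestedness costs comes from hierarchical clustering, where the cost for the $k$-center objective is a constant factor [10].

Our arguments borrow several ideas from operator theory. We exclude nearly invariant subspaces with the trace argument that Halmos applied to the unilateral shift [11]. Joining two shifts along an overlap is in the spirit of Berg's technique [12], and we realize our examples through a version of Rota's model [13]. The closest precedent for our converse is the curvature criterion of Treil and Wick [14, Theorem 0.6]. For a bounded linear pencil that is bounded below by $\epsilon$ on a disc, it gives a holomorphic left inverse of norm $\exp(O(\epsilon^{-2}))$. Theorem 5.1 uses the same kind of curvature bound, and what it adds is the optimal constant for our problem. Finally, the Appendix is a quantitative relative of the index criterion for quasitriangularity [15].

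### Statement of Contributions

Let $\kappa>1$ bound the condition number of the Koopman operator on the dictionary, and let $\epsilon$ be small. Our contributions are the following.

**(1) lower bound for eigenfunction retention:** we construct dictionaries on which every eigenfunction-preserving method returns only the span of the eigenfunctions. For any fixed $\rho\in(0,1]$, this can be less than a fraction $\rho$ of the dimension of a subspace with invariance proximity at most
$$\exp\Big(-(1+o(1))\,\frac{\rho}{2-\rho}\,\frac{\log^2\kappa}{4\epsilon^2}\Big).$$

**(2) lower bound for nestedness:** an exponential gap persists for all nested methods, even if they may discard eigenfunctions and need keep only a fixed fraction of the dimension at each tolerance.

**(3) sharp threshold:** for $\rho=1$ and complex coefficients, we determine up to a polynomial factor in $\epsilon$ the smallest proximity at which the obstruction in (1) can occur.

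**(4) nearly matching nested family:** over complex coefficients, we prove the existence of a nested, eigenfunction-preserving family whose guarantee does not depend on the dictionary size. For fixed $\kappa$, the exponent in this guarantee is within a factor $O(\log(1/\epsilon))$ of the lower bounds. We do not close this last gap.

### Notation

We write $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, $\oplus$ for orthogonal sums, and $\mathcal V\ominus\mathcal U=\mathcal V\cap\mathcal U^\perp$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The largest principal angle is $\theta_{\max}$. The Wirtinger derivatives are $\partial$ and $\bar\partial$, and $d^2z$ is area measure on $\mathbb C$. Logarithms are natural.

## II. Preliminaries

This section recalls invariance proximity, records two elementary tools, and explains how matrix examples become dynamical systems.

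### A. Invariance Proximity

For a system $x^+=T(x)$, the Koopman operator is $\mathcal Kf=f\circ T$. An *instance* consists of $\mathcal K$ and a finite-dimensional subspace $\mathcal S_0$ of a real or complex Hilbert space of observables. As in [1], we assume that $\mathcal K|_{\mathcal S_0}$ is injective. The *condition number* of the instance is the ratio of the extreme singular values of $\mathcal K|_{\mathcal S_0}$.

The invariance proximity of $\mathcal S\subseteq\mathcal S_0$ is $\delta(\mathcal S)=\sin\theta_{\max}(\mathcal S,\mathcal K\mathcal S)$, with $\delta(\{0\})=0$. Since $\mathcal S$ and $\mathcal K\mathcal S$ have equal dimension,
$$\delta(\mathcal S)=\max_{0\ne f\in\mathcal S}\frac{\operatorname{dist}(\mathcal Kf,\mathcal S)}{\|\mathcal Kf\|}=\max_{0\ne f\in\mathcal S}\frac{\operatorname{dist}(f,\mathcal K\mathcal S)}{\|f\|}.\tag{1}$$
Rescaling $\mathcal K$ changes neither $\delta$ nor the condition number. We denote by $\mathcal S_{\rm inv}$ the largest invariant subspace of $\mathcal S_0$.

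### B. Two Elementary Tools

The first tool separates an invariant subspace from the rest of the dictionary.

**Lemma 2.1 (Removal of an Invariant Subspace).** Let $\mathcal I\subseteq\mathcal S_0$ be invariant, $\mathcal Q=\mathcal S_0\ominus\mathcal I$, and $\hat{\mathcal K}=P_{\mathcal I^\perp}\mathcal K|_{\mathcal Q}$. Then $\hat{\mathcal K}$ is injective, and every nonzero subspace $\mathcal W\subseteq\mathcal Q$ satisfies
$$\delta(\mathcal I\oplus\mathcal W)=\sin\theta_{\max}(\mathcal W,\hat{\mathcal K}\mathcal W).$$

*Proof.* Injectivity gives $\mathcal K\mathcal I=\mathcal I$, so $\mathcal K(\mathcal I\oplus\mathcal W)=\mathcal I\oplus\hat{\mathcal K}\mathcal W$. Counting dimensions proves the first claim. The second holds because the common summand contributes only zero angles. ∎

The second tool, in the style of [11], bounds the leakage of every subspace from below.

**Lemma 2.2 (Trace Inequality).** For a square matrix $G$ and an orthogonal projection $P$,
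$$\|(I-P)GP\|_F^2\ge\|GP\|_F^2-\|G^*P\|_F^2.$$

*Proof.* The left side equals $\|GP\|_F^2-\|PGP\|_F^2$, and $\|PGP\|_F=\|PG^*P\|_F\le\|G^*P\|_F$. ∎

### C. Realization of Matrix Examples

The next result allows us to specify an instance by a matrix and a subspace.

**Lemma 2.3 (Realization).** Let $\Gamma\in\mathbb R^{p\times p}$ satisfy $\|\Gamma\|<1$. In each of the following settings, there is a linear isometry $J$ from $\mathbb R^p$ to a space of continuous observables such that $\mathcal KJ=J\Gamma$:

(a) the system $x^+=\Gamma^\top x$, with the empirical $L_2$ inner product of $p$ suitable data points;

(b) the system $x^+=\lambda x$, for any fixed $\lambda\in(0,1)$, with the inner product of $L_2[0,1]$.

*Proof.* For (a), take $(Ju)(x)=u^\top x$, and let the data be the coordinate vectors multiplied by $\sqrt p$.

For (b), let $\phi=(\phi_1,\dots,\phi_p)^\top$ consist of continuous orthonormal functions supported in $(\lambda,1)$. Put $D=(I-\lambda\Gamma^\top\Gamma)^{1/2}$. Define $(Ju)(0)=0$ and
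$$(Ju)(\lambda^ky)=\phi(y)^\top D\Gamma^ku,\qquad y\in(\lambda,1],\ k\ge0.$$
This function is continuous because $\Gamma^k\to0$, and $\mathcal KJu=J\Gamma u$ by construction. Finally,
$$\|Ju\|^2=\sum_{k\ge0}\big(\lambda^k\|\Gamma^ku\|^2-\lambda^{k+1}\|\Gamma^{k+1}u\|^2\big)=\|u\|^2.\qquad∎$$

After rescaling, every example below therefore occurs for $x^+=0.8x$, which is the first component of the benchmark system in [1]. Only the dictionary changes between examples.

## III. Problem Statement

The optimal value of the subspace search in [1, Problem 3.1] is
$$d(\epsilon)=\max\{\dim\mathcal S:\ \mathcal S\subseteq\mathcal S_0,\ \delta(\mathcal S)\le\epsilon\}.$$
A *method* assigns to each instance and each $\epsilon\in(0,1)$ a subspace $\mathcal S(\epsilon)\subseteq\mathcal S_0$ with $\delta(\mathcal S(\epsilon))\le\epsilon$. We place no limit on its computational cost.

**Definition 3.1 (Retention and Nestedness).** A method is *eigenfunction-preserving* if the complex span of $\mathcal S(\epsilon)$ always contains every eigenfunction in the complex span of $\mathcal S_0$. It is *nested* if, on each instance, its outputs form a chain, that is, a family totally ordered by inclusion.

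SPV, MPV and their hybrid are eigenfunction-preserving. Indeed, an invariant subspace of $\mathcal S$ lies in $\mathcal S\cap\mathcal K\mathcal S$, so it is orthogonal to every principal vector with a nonzero angle. SPV is also nested.

To give a method some slack, we allow it to compete against a stricter tolerance $\eta$ and to keep only a fraction $\rho$ of the corresponding dimension.

**Problem 3.2 (Achievable Guarantees).** Given $\kappa>1$, determine for which $\rho\in(0,1]$ and $\eta=\eta(\epsilon)\geq 0$ an eigenfunction-preserving method, or a nested method, can ensure
$$\dim\mathcal S(\epsilon)\ge\rho\,d(\eta)\tag{2}$$
on all instances with condition number at most $\kappa$.

An exact solution of the subspace search corresponds to $\rho=1$ and $\eta=\epsilon$. The following situation is the most restrictive one for eigenfunction-preserving methods.

**Definition 3.3 (Locked Instances).** An instance is *$\epsilon$-locked* if $\delta(\mathcal S)>\epsilon$ whenever $\mathcal S_{\rm inv}\subsetneq\mathcal S\subseteq\mathcal S_0$.

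Section IV proves the lower bounds. Section V identifies the sharp threshold for locking, and Section VI constructs the nested family. Section VII evaluates the main example at concrete parameters.

## IV. Lower Bounds for Subspace Pruning

This section treats the two properties in turn. The examples are real, and their conclusions hold whether subspaces are formed with real or complex coefficients.

### A. Eigenfunction-Preserving Methods

Our example couples an invariant cycle to a path with increasing weights. The path alone has no nearly invariant subspace. Part of the cycle can be used to join the two ends of the path, with an exponentially small error. A subspace that contains the entire cycle loses this possibility, by Lemma 2.1.

**Proposition 4.1 (A Locked Dictionary).** Let $1\le m<M$ be integers, let $\beta,\gamma>0$, and let $a\ge\beta M$. There is an instance of dimension $2M+2m+1$ and condition number at most $e^{2a+2\gamma}$ such that:

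(a) $\mathcal S_{\rm inv}$ has dimension $2m+1$, and its complex span has a basis of eigenfunctions;

(b) $\delta(\mathcal S)^2\ge1-e^{-2\beta}$ whenever $\mathcal S_{\rm inv}\subsetneq\mathcal S\subseteq\mathcal S_0$;

(c) some subspace $\mathcal V\subseteq\mathcal S_0$ of dimension $2M$ satisfies
$$\delta(\mathcal V)\le\frac{\sqrt2}{\gamma}\,e^{-E},\qquad E=am-\frac\beta2\,m(2M-m).$$

*Proof.* Put $n=M-m$. Take an orthonormal basis consisting of vectors $g_j$ for $|j|\le M$ and $f_j$ for $n\le|j|\le M$, with the single identification $f_M=f_{-M}$. Let
$$\mathcal I=\operatorname{span}\{f_j\},\qquad\mathcal Q=\operatorname{span}\{g_{-M},\dots,g_{M-1}\},\qquad\mathcal S_0=\mathcal I\oplus\mathcal Q.$$
With $\mu_j=e^{\beta(j+1/2)}$, define $K_0g_j=\mu_jg_{j+1}$ for $j<M$, $K_0g_M=0$, and
$$K_0f_j=\begin{cases}e^{a}f_{j+1},&n\le j<M,\\ e^{-a}f_{j+1},&-M\le j<-n,\\ f_n,&j=-n.\end{cases}$$
The matrix of the instance is
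$$K=(I+\gamma f_ng_n^\top)\,K_0\,(I-\gamma f_{-n}g_{-n}^\top).$$
It agrees with $K_0$ on all basis vectors except two:
$$Kg_{n-1}=\mu_{n-1}(g_n+\gamma f_n),\qquad Kg_{-n}=\mu_{-n}g_{1-n}-\gamma f_n.\tag{3}$$
The singular values of $K_0|_{\mathcal S_0}$ lie in $[e^{-a},e^a]$. Both shears preserve $\mathcal S_0$. They and their inverses have norm $\gamma/2+\sqrt{1+\gamma^2/4}\le e^{\gamma/2}$. This gives the bound on the condition number.

On $\mathcal I$, the matrix $K$ is a weighted cycle of length $2m+1$ whose weights have product one. Hence $\mathcal I$ is invariant and $K^{2m+1}|_{\mathcal I}=I$, so $K|_{\mathcal I}$ is diagonalizable over $\mathbb C$.

Next, let $\mathcal S=\mathcal I\oplus\mathcal W$ with $\{0\}\ne\mathcal W\subseteq\mathcal Q$, and put $P=P_{\mathcal W}$. The compression $G$ of $K$ to $\mathcal I^\perp$ is the weighted shift $g_j\mapsto\mu_jg_{j+1}$, $g_M\mapsto0$. Since $\mu_{j-1}=e^{-\beta}\mu_j$, we have $\|G^*x\|\le e^{-\beta}\|Gx\|$ for $x\in\mathcal Q$. Lemmas 2.1 and 2.2 yield
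$$\delta(\mathcal S)^2\|GP\|_F^2\ge\|(I-P)GP\|_F^2\ge(1-e^{-2\beta})\|GP\|_F^2.$$
As $GP\neq0$, this shows that $\mathcal I=\mathcal S_{\rm inv}$ and proves (a) and (b).

For (c), set $t_n=\gamma$ and $t_{j+1}=t_je^a/\mu_j$ for $n\le j<M$. Then
$$t_M=\gamma\exp\big(am-\tfrac\beta2(M^2-n^2)\big)=\gamma e^E.$$
Define $v_j=g_j$ for $|j|<n$ and $v_j=g_j+t_{|j|}f_j$ for $n\le|j|\le M$. We claim that
$$Kv_j=\mu_jv_{j+1},\qquad-M\le j<M.$$
For $j\ge n$, this is the recursion for $t_j$. For $j=-i-1$ with $i\ge n$, it follows from $\mu_{-i-1}=1/\mu_i$ and $t_{i+1}e^{-a}=t_i/\mu_i$. For $j=-n$ and $j=n-1$, it follows from (3). The remaining cases are immediate.

Thus $\mathcal V=\operatorname{span}\{v_{-M},\dots,v_{M-1}\}$ has image $\operatorname{span}\{v_{-M+1},\dots,v_M\}$. The vectors common to both lists are orthogonal to $v_{\pm M}$. The only nonzero principal angle is therefore the angle between $v_{-M}$ and $v_M$. Since $v_M-v_{-M}=g_M-g_{-M}$, its sine is at most $\sqrt2/\|v_M\|\le\sqrt2/t_M$. ∎

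Choosing the parameters gives the main lower bound.

**Theorem 4.2 (Price of Eigenfunction Retention).** Let $\epsilon\in(0,1)$, $\rho\in(0,1]$ and $\kappa>1$ satisfy $\rho(1-\epsilon^2)\log\kappa\ge10\epsilon^2$. Put
$$\eta=\frac{3\kappa^2}{\epsilon^2}\exp\Big(-\frac{\rho}{2-\rho}\cdot\frac{(1-\epsilon^2)\log^2\kappa}{4\epsilon^2}\Big).\tag{4}$$
There is an $\epsilon$-locked instance with condition number at most $\kappa$ on which every eigenfunction-preserving method returns $\mathcal S(\epsilon)=\mathcal S_{\rm inv}$, while
$$\dim\mathcal S_{\rm inv}<\rho\,d(\eta).$$

*Proof.* Let $L=\frac12\log\kappa$ and $\tau=\rho/(2-\rho)$. In Proposition 4.1, take
$$\beta=\gamma=\frac{\epsilon^2}{2(1-\epsilon^2)},\quad a=L-\beta,\quad M=\Big\lfloor\frac{a}{(2-\rho)\beta}\Big\rfloor,\quad m=\lfloor\rho M\rfloor-1.$$
The hypothesis gives $\tau L/\beta\ge5$, so $m\ge\tau L/\beta-4\ge1$. Also $m<M$ and $a\ge\beta M$, so the parameters are admissible. The condition number is at most $e^{2L}=\kappa$.

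Since $1-e^{-2\beta}>1-(1+2\beta)^{-1}=\epsilon^2$, the instance is $\epsilon$-locked. By part (a), an eigenfunction-preserving method must return $\mathcal S_{\rm inv}$. Its dimension is $2m+1<2\rho M=\rho\dim\mathcal V$.

Using $a\ge(2-\rho)\beta M$ and $M\ge m/\rho$, we obtain
$$E\ge\beta m\Big((1-\rho)M+\frac m2\Big)\ge\frac{\beta m^2}{2\tau}\ge\frac{\tau L^2}{2\beta}-4L.$$
Together with $\sqrt2/\gamma\le3/\epsilon^2$ and $e^{4L}=\kappa^2$, this gives $\delta(\mathcal V)\le\eta$. ∎

We can now compare a method with the optimum at the same tolerance.

**Corollary 4.3 (Approximation Ratio).** For each $\kappa>1$ and all sufficiently small $\epsilon$, there is an instance with condition number at most $\kappa$ on which every eigenfunction-preserving method satisfies
$$\frac{\dim\mathcal S(\epsilon)}{d(\epsilon)}<\frac{25\,\epsilon^2\log(1/\epsilon)}{\log^2\kappa}.$$
Without a bound on the condition number, no such method satisfies (2) for any fixed $\epsilon\in(0,1)$ and $\rho,\eta>0$.

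*Proof.* Take $\rho$ equal to the displayed bound. For small $\epsilon$, Theorem 4.2 applies, and (4) is at most $3\kappa^2\epsilon^{25(1-\epsilon^2)/8-2}\le\epsilon$. For the last claim, fix $\epsilon$ and $\rho$, and note that (4) tends to zero as $\kappa\to\infty$. ∎

**Remark 4.4 (Inexact Retention).** In the instance of Theorem 4.2, suppose that every unit vector of $\mathcal S_{\rm inv}$ is within $\zeta<1$ of $\mathcal S\subseteq\mathcal S_0$. Then $\mathcal S'=\mathcal S_{\rm inv}\oplus(\mathcal S\cap\mathcal S_{\rm inv}^\perp)$ has the same dimension as $\mathcal S$. In the metric $\sin\theta_{\max}$, the two subspaces are within $\zeta$ and their images are within $\kappa\zeta$. Hence $\delta(\mathcal S)+(1+\kappa)\zeta\le\epsilon$ still forces $\dim\mathcal S=\dim\mathcal S_{\rm inv}$. This argument does not cover methods that only approximate each eigenfunction separately, because the eigenfunctions can be nearly dependent. □

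### B. Nested Methods

A nested method might try to escape Theorem 4.2 by giving up part of $\mathcal S_{\rm inv}$. We rule this out by replacing the cycle with a Jordan block, whose invariant subspaces leave no choice about which part to keep. For a chain $\mathcal C$, let $d_{\mathcal C}(\epsilon)$ be the largest dimension of a member with $\delta\le\epsilon$, or zero if there is none.

**Theorem 4.5 (Price of Nestedness).** For each $\kappa>1$ there is $c>0$ with the following property. For each $\rho\in(0,1]$ and all sufficiently small $\epsilon$, there is an instance with condition number at most $\kappa$ in which no chain satisfies both
$$d_{\mathcal C}(0)\ge\rho\,d(0)\qquad\text{and}\qquad d_{\mathcal C}(\epsilon)\ge\rho\,d\big(e^{-c\rho^2/\epsilon^2}\big).$$

*Proof.* Put
$$b=\frac{\kappa-1}{3(\kappa+1)},\quad M=\Big\lfloor\frac{b^2}{8\epsilon^2}\Big\rfloor,\quad p=\Big\lfloor\frac{\rho M}5\Big\rfloor,\quad m=\lfloor\rho p\rfloor,\quad n=M-m,$$
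with $\epsilon$ small enough that $m\ge1$. Take an orthonormal basis $g_0,\dots,g_M,f_{M-p},\dots,f_{M-1}$, and write $f_M=0$. Let $\mathcal S_0$ be spanned by all basis vectors except $g_M$. With $\mu_j=\sqrt{(j+1)/M}$, define
$$Ng_j=\mu_jg_{j+1}\ \ (j\ne n-1,M),\qquad Ng_{n-1}=\mu_{n-1}(g_n+f_n),\qquad Ng_M=0,$$
$$Nf_j=M^{-1/2}f_{j+1}\ \ (j<n),\qquad Nf_j=2f_{j+1}\ \ (j\ge n).$$
Then $\|N\|\le3$. Hence $K=I+bN$ has norm at most $2$ and condition number at most $(1+3b)/(1-3b)=\kappa$.

We first exhibit a large subspace. Set $t_n=1$ and $t_{j+1}=2t_j/\mu_j$, so that $t_{M-1}\ge2^{m-1}$. Define the orthogonal vectors $v_j=g_j$ for $j<n$ and $v_j=g_j+t_jf_j$ for $n\le j<M$. They satisfy $Nv_j=\mu_jv_{j+1}$ for $j<M-1$, and $Nv_{M-1}=g_M$. Their span $\mathcal V$ has dimension $M$, and (1) gives
$$\delta(\mathcal V)\le\frac{b\,2^{1-m}}{1-3b}\le\kappa2^{-m}.$$
Since $m\sim\rho^2b^2/(40\epsilon^2)$, this is at most $e^{-c\rho^2/\epsilon^2}$ for $c=b^2/60$ and small $\epsilon$.

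Next, if $x$ has a nonzero $g_j$ coordinate, then $N^{M-j}x\notin\mathcal S_0$. Thus $\mathcal S_{\rm inv}=\operatorname{span}\{f_j\}$ and $d(0)=p$. On this subspace, $N$ is a single nilpotent Jordan block. Every invariant subspace of dimension at least $m$ therefore contains $\mathcal I=\operatorname{span}\{f_j:j\ge n\}$. Consequently, if $d_{\mathcal C}(0)\ge\rho p$, each member of $\mathcal C$ either has dimension at most $p$ or contains $\mathcal I$.

Consider a member $\mathcal S=\mathcal I\oplus\mathcal W$ with $\delta(\mathcal S)\le\epsilon$. Let $w=\dim\mathcal W$ and $P=P_{\mathcal W}$, and let $G$ be the compression of $N$ to $\mathcal I^\perp$. By (1),
$$\|(I-P)GP\|^2\le\frac{4\epsilon^2}{b^2}\le\frac1{2M}.$$
The matrix $G^*G-GG^*$ is diagonal. Its entries equal $1/M$ at $g_0,\dots,g_{M-1}$ and are at least $-1/M$ at the $p-m$ vectors $f_j$ with $j<n$. Since $\mathcal W\perp g_M$, Lemma 2.2 gives
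$$\frac w{2M}\ge\operatorname{tr}\big(P(G^*G-GG^*)\big)\ge\frac{w-2(p-m)}M.$$
Hence $w\le4(p-m)$, and so $d_{\mathcal C}(\epsilon)\le4p<\rho M=\rho\dim\mathcal V$. ∎

A chain is finite, so $d_{\mathcal C}(\epsilon')=d_{\mathcal C}(0)$ for small $\epsilon'$. A nested method that satisfies (2) at all tolerances, with $\rho$ fixed, thus satisfies the first inequality of the theorem. It must therefore have $\eta(\epsilon)<e^{-c\rho^2/\epsilon^2}$ for small $\epsilon$. In particular, no choice $\eta=\epsilon^k$ is achievable.

## V. The Sharp Threshold for Locking

Here we show that the exponent in (4) is optimal for $\rho=1$. In a locked instance, the part of the dictionary outside $\mathcal S_{\rm inv}$ has no approximate eigenfunction. We turn this into a subharmonicity property and apply the maximum principle on an annulus of logarithmic width about $\log\kappa$.

**Theorem 5.1 (Distance to a Locked Invariant Subspace).** Consider an $\epsilon$-locked complex instance with condition number at most $\kappa$, where $\epsilon\in(0,1)$. For every subspace $\mathcal V\subseteq\mathcal S_0$ and every unit vector $v\in\mathcal V$,
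$$\operatorname{dist}(v,\mathcal S_{\rm inv})\le\frac{30\sqrt\kappa}{\epsilon^3}\exp\Big(\frac{\log^2\kappa}{4\epsilon^2}\Big)\,\delta(\mathcal V).$$

*Proof.* Let $a=\frac12\log\kappa$, and rescale so that the singular values of $\mathcal K|_{\mathcal S_0}$ lie in $[e^{-a},e^a]$. Put $\sigma=\epsilon^2/2$ and $\eta=\delta(\mathcal V)$. We may assume $\eta^2\le\sigma/4$, since otherwise the claimed bound exceeds one.

Use the notation of Lemma 2.1 with $\mathcal I=\mathcal S_{\rm inv}$, assuming $\mathcal Q\neq\{0\}$. Define
$$F(z)=z-\hat{\mathcal K}:\mathcal Q\to\mathcal I^\perp,\qquad\Omega=\{z:\ |\log|z||\le a+\sigma\},\qquad q=P_{\mathcal Q}v.$$
We must bound $\|q\|$. Applying Lemma 2.1 to the line spanned by $x\in\mathcal Q$ gives
$$\|F(z)x\|\ge\epsilon|z|\,\|x\|.\tag{5}$$

*Step 1: an estimate on the boundary.* Let $A=P_{\mathcal V}\mathcal K|_{\mathcal V}$. For $w\in\mathcal V$, we have $(1-\eta^2)\|\mathcal Kw\|\le\|Aw\|\le\|\mathcal Kw\|$. Moreover, $e^\sigma-1\ge\sigma$ and $1-\eta^2-e^{-\sigma}\ge\sigma/2$. Hence
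$$\|(z-A)w\|\ge\tfrac\sigma2\|\mathcal Kw\|$$
for all $z$ outside the interior of $\Omega$. In particular, the spectrum of $A$ lies in that interior.

For $z\in\partial\Omega$, put $w(z)=(z-A)^{-1}v$ and $u(z)=P_{\mathcal Q}w(z)$. Then $\|(z-\mathcal K)w(z)-v\|\le\eta\|\mathcal Kw(z)\|\le\zeta$, where $\zeta=2\eta/\sigma$. Projecting onto $\mathcal I^\perp$ and using Cauchy's formula, we obtain
$$\|F(z)u(z)-q\|\le\zeta\ \text{ on }\partial\Omega,\qquad q=\frac1{2\pi i}\oint_{\partial\Omega}u\,dz.\tag{6}$$

*Step 2: propagation to the interior.* On $\Omega$, let $H=F^*F$. Consider the least-squares solution $x=H^{-1}F^*q$ and its residual $r=q-Fx$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $F$. Differentiating $F^*r=0$ gives
$$\bar\partial x=H^{-1}P_{\mathcal Q}r,\qquad\partial r=-\Pi x.\tag{7}$$
Since $\bar\partial r=-F\bar\partial x$ is orthogonal to $r$, it follows that
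$$\partial\|r\|^2=-r^*x,\qquad\bar\partial\partial\|r\|^2=\|\Pi x\|^2-r^*H^{-1}P_{\mathcal Q}r.$$
Now $|r^*x|\le\|r\|\|\Pi x\|$, and $\|H^{-1}\|\le(\epsilon|z|)^{-2}$ by (5). Therefore
$$\bar\partial\partial\log\|r\|^2\ge-\frac1{\epsilon^2|z|^2}\qquad\text{wherever }r\ne0.$$
Because $\bar\partial\partial\log^2|z|=1/(2|z|^2)$, the function $\log\|r\|+\epsilon^{-2}\log^2|z|$ is subharmonic, with value $-\infty$ at the zeros of $r$. By (6), $\|r\|\le\zeta$ on $\partial\Omega$. The maximum principle yields
$$\|r(z)\|\le\zeta\Lambda\exp\Big(-\frac{\log^2|z|}{\epsilon^2}\Big),\qquad\Lambda=\exp\frac{(a+\sigma)^2}{\epsilon^2}.\tag{8}$$

*Step 3: recovery of $q$.* On $\partial\Omega$, the vector $F(x-u)$ is the projection of $q-Fu$ onto the range of $F$. Hence $\|x-u\|\le\zeta/(\epsilon|z|)$ there. Replace $u$ by $x$ in (6), and use Stokes' theorem with (7) and (8):
$$\|q\|\le\frac{2\zeta}\epsilon+\frac1\pi\int_\Omega\frac{\|r\|}{\epsilon^2|z|^2}\,d^2z\le\frac{2\zeta}\epsilon+\frac{2\zeta\Lambda}{\epsilon^2}\int_{\mathbb R}e^{-t^2/\epsilon^2}dt\le\frac{2(1+\sqrt\pi)\zeta\Lambda}\epsilon.$$
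The claim follows from $\zeta=4\eta/\epsilon^2$, $\Lambda\le e^{1/4}\sqrt\kappa\,e^{a^2/\epsilon^2}$, and $8(1+\sqrt\pi)e^{1/4}<30$. ∎

Combining the two directions determines how nearly invariant a larger subspace can be in a locked instance.

**Corollary 5.2 (Sharp Threshold).** Let $\eta^*(\epsilon,\kappa)$ be the infimum of $\delta(\mathcal V)$ over all $\epsilon$-locked complex instances with condition number at most $\kappa$, and all $\mathcal V\subseteq\mathcal S_0$ with $\dim\mathcal V>\dim\mathcal S_{\rm inv}$. For each $\kappa>1$ there are $c_\kappa,C_\kappa>0$ such that, for small $\epsilon$,
$$c_\kappa\,\epsilon^3\le\eta^*(\epsilon,\kappa)\exp\Big(\frac{\log^2\kappa}{4\epsilon^2}\Big)\le C_\kappa\,\epsilon^{-2}.$$

*Proof.* Such a $\mathcal V$ contains a unit vector orthogonal to $\mathcal S_{\rm inv}$, so Theorem 5.1 gives the first inequality. Theorem 4.2 with $\rho=1$ gives the second. ∎

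## VI. Nested Subspaces with a Dimension-Free Guarantee

Below the threshold, Theorem 5.1 only ensures that $\mathcal S_{\rm inv}$ can be enlarged. This section shows that a slightly larger exponent suffices to recover the full dimension, at all tolerances and along one chain. We work over $\mathbb C$.

### A. One Enlargement Step

Normalize $\|\mathcal K|_{\mathcal S_0}\|=1$ and define the leakage $\ell(\mathcal S)=\|P_{\mathcal S^\perp}\mathcal K|_{\mathcal S}\|$. If the condition number is at most $\kappa$, then $\ell\le\delta\le\kappa\ell$.

Let $A=P_{\mathcal S_0}\mathcal K|_{\mathcal S_0}$ and $B=\mathcal K|_{\mathcal S_0}-A$. To measure escape from the whole dictionary, define
$$|x|=\sup_{k\ge0}2^{-k}\|BA^kx\|,\qquad\nu(\mathcal S)=\sup_{x\in\mathcal S,\ \|x\|\le1}|x|.$$
This seminorm satisfies $\|Bx\|\le|x|$ and $|Ax|\le2|x|$. For a unit vector $x\in\mathcal S$, induction gives $\operatorname{dist}(A^kx,\mathcal S)\le k\ell(\mathcal S)$. Hence $\|BA^kx\|\le(k+1)\ell(\mathcal S)$, and so
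$$\nu(\mathcal S)\le\ell(\mathcal S).\tag{9}$$
The next lemma keeps $\nu$ exponentially small while allowing $\ell$ to grow to the order of the tolerance.

**Lemma 6.1 (Enlargement).** Let $\mathcal W,\mathcal V\subseteq\mathcal S_0$, $\theta\in(0,1]$, and $p=\lceil256/\theta^2\rceil$. There is a subspace $\mathcal W^+$ with $\mathcal W\subseteq\mathcal W^+\subseteq\mathcal S_0$ and $\dim\mathcal W^+\ge\dim\mathcal V$ such that
$$\nu(\mathcal W^+)\le(4/\theta)^p\big(\nu(\mathcal W)+\nu(\mathcal V)\big),\qquad\ell(\mathcal W^+)\le\ell(\mathcal W)+2\theta+\nu(\mathcal W^+).$$

*Proof.* Start with $\mathcal E_0=\mathcal W\oplus(\mathcal V\cap\mathcal W^\perp)$. Its dimension is at least $\dim\mathcal V$, and $\nu(\mathcal E_0)\le\nu(\mathcal W)+\nu(\mathcal V)$.

Given $\mathcal E_i$, let $r_i$ be the number of singular values of $L_i=(I-P_{\mathcal E_i})A|_{\mathcal E_i}$ that exceed $\theta$. Obtain $\mathcal E_{i+1}$ by adjoining the corresponding left singular vectors. The restriction of $L_{i+1}$ to $\mathcal E_i$ has norm at most $\theta$, so $r_{i+1}\le r_i$. Therefore
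$$\dim\mathcal E_p\ge\dim\mathcal V+p\,r_p.\tag{10}$$
Every unit vector of $\mathcal E_{i+1}\ominus\mathcal E_i$ has the form $Ax-P_{\mathcal E_i}Ax$, with $x\in\mathcal E_i$ and $\|x\|\le1/\theta$. Its seminorm is at most $3\nu(\mathcal E_i)/\theta$. Hence $\nu(\mathcal E_{i+1})\le(4/\theta)\nu(\mathcal E_i)$.

Let $\mathcal H=\mathcal E_p\ominus\mathcal W$. It has a subspace $\mathcal H_0$ of codimension at most $r_p$ on which $L_p$ has norm at most $\theta$. Apply Lemma A.2 to $P_{\mathcal H}A|_{\mathcal H}$. We obtain $\mathcal Y\subseteq\mathcal H_0$, of codimension at most $p\,r_p$ in $\mathcal H$, with $\|P_{\mathcal H\ominus\mathcal Y}A|_{\mathcal Y}\|\le\theta$.

Set $\mathcal W^+=\mathcal W\oplus\mathcal Y$. The dimension bound follows from (10), and the bound on $\nu$ from $\mathcal W^+\subseteq\mathcal E_p$. For $y\in\mathcal Y$, the component of $\mathcal Ky$ orthogonal to $\mathcal W^+$ is $P_{\mathcal H\ominus\mathcal Y}Ay+L_py+By$. This gives the bound on $\ell$. ∎

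### B. Construction of the Chain

We apply the lemma at dyadic tolerances, starting from the strictest.

**Theorem 6.2 (Nested Family).** There is an absolute constant $C$ with the following property. Every complex instance with condition number at most $\kappa$ admits a chain $\mathcal C$, all of whose members contain $\mathcal S_{\rm inv}$, such that
$$d_{\mathcal C}(\epsilon)\ge d\Big(\exp\Big(-C\,\frac{\kappa^2}{\epsilon^2}\log\frac{2\kappa}\epsilon\Big)\Big)\qquad\text{for all }\epsilon\in(0,1).$$

*Proof.* For $j\ge0$, put
$$\theta_j=2^{-j},\qquad\Lambda_j=(4/\theta_j)^{256/\theta_j^2},\qquad\eta_j=\Lambda_j^{-2}.$$
For $j\ge1$, we have $\Lambda_j\ge\Lambda_{j-1}^4$, and hence $2\Lambda_j\eta_j\le\eta_{j-1}\le\theta_j$.

The continuous function $\delta$ has a positive minimum on the compact set of subspaces of any fixed dimension greater than $d(0)$. Thus $d(\eta_J)=d(0)$ for some $J\geq1$. Set $\mathcal W_j=\mathcal S_{\rm inv}$ for $j\ge J$. For $j=J-1,\dots,1$, obtain $\mathcal W_j$ from Lemma 6.1 with $\mathcal W=\mathcal W_{j+1}$, $\theta=\theta_j$, and $\mathcal V$ attaining $d(\eta_j)$. Downward induction and (9) give, for all $j\ge1$,
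$$\dim\mathcal W_j\ge d(\eta_j),\qquad\nu(\mathcal W_j)\le\eta_{j-1},\qquad\ell(\mathcal W_j)\le6\theta_j.$$
Given $\epsilon$, take the least $j$ with $6\kappa\theta_j\le\epsilon$. Then $\delta(\mathcal W_j)\le\epsilon$ and $1/\theta_j\le12\kappa/\epsilon$. Since $\log(1/\eta_j)=512\,\theta_j^{-2}\log(4/\theta_j)$, the claim follows. ∎

Theorems 4.2, 4.5 and 6.2 answer Problem 3.2 over $\mathbb C$ up to a logarithm. For fixed $\kappa>1$ and $\rho\in(0,1]$, the best achievable $\log(1/\eta)$ lies between constant multiples of $\epsilon^{-2}$ and $\epsilon^{-2}\log(1/\epsilon)$. This holds whether one requires eigenfunction retention, nestedness, or both.

## VII. Numerical Example

The obstruction is already visible at tolerances used in [1]. The table evaluates the bounds of Proposition 4.1 with $a=1.13$ and $\gamma=0.02$; it does not report a simulation.

| Tolerance $\epsilon$ | $(\beta,M,m)$ | Dictionary size | $\dim\mathcal S_{\rm inv}$ | $\dim\mathcal V$ |
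|---|---|---|---|---|
| $0.1$ | $(5.1\cdot10^{-3},150,74)$ | 449 | 149 | 300 |
| $0.01$ | $(5.1\cdot10^{-5},11000,72)$ | 22145 | 145 | 22000 |

In both rows, the condition number is below $10$ and $\delta(\mathcal V)<1.2\cdot10^{-16}$. Nevertheless, in exact arithmetic, SPV, MPV, their hybrid, and every other eigenfunction-preserving method return only $\mathcal S_{\rm inv}$ at every tolerance up to the one listed.

## VIII. Conclusions

We have shown that preserving exact eigenfunctions, or producing nested subspaces, forces an exponential worst-case gap between the tolerance a method meets and the tolerance it can compete with. The gap is independent of how directions are selected and of the computational effort spent. Over complex coefficients, we have identified the sharp exponent $\log^2\kappa/(4\epsilon^2)$ for locking and proved the existence of a nested family that nearly matches the lower bounds. It remains open whether the logarithm in Theorem 6.2 can be removed, whether its chain can be computed efficiently, and whether the converse results hold with real subspaces.

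## Appendix

### A. Approximate Eigenvectors with Constrained Residuals

We prove here the linear-algebraic fact used in Lemma 6.1. The first step finds an approximate eigenvector whose residual lies in a prescribed subspace.

**Lemma A.1 (Constrained Approximate Eigenvector).** Let $A$ be a contraction on $\mathbb C^n$. Let $\mathcal H_0$ be a subspace of codimension at most $r$, where $r\ge1$, and let $\mathcal U$ be a subspace of dimension $u>2r$. There are $z\in\mathbb C$ and a unit vector $x\in\mathcal H_0$ such that
$$(z-A)x\in\mathcal U,\qquad\|(z-A)x\|\le\sigma_0:=\frac{2\sqrt{rn}}{u-2r}.$$

*Proof.* Suppose not, and choose an $r\times n$ matrix $D$ with kernel $\mathcal H_0$. The pairs $(z,x)$ with $|z|\le2$, $\|x\|=1$ and $(z-A)x\in\mathcal U$ form a compact set. On its closed subset where $\|(z-A)x\|\le\sigma_0$, we have $Dx\ne0$. After multiplying $D$ by a large constant, there is therefore $\sigma>\sigma_0$ such that
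$$\|(z-A)x\|^2+\|Dx\|^2\ge\sigma^2\tag{11}$$
on the whole set.

For $z$ outside the spectrum of $A$, define
$$R=P_{\mathcal U}(z-A)^{-1}|_{\mathcal U},\qquad G=D(z-A)^{-1}|_{\mathcal U},$$
$$X=(I+G^*G)^{-1},\qquad Y=(I+GG^*)^{-1}.$$
By (11), $\|RX^{1/2}\|\le1/\sigma$ for $|z|\le2$. In particular, $h=\operatorname{tr}(RX)$ is bounded there.

Write $G'=\partial G$. Differentiating twice and using $I-GXG^*=Y$ gives
$$\omega:=\bar\partial\partial\log\det(I+G^*G)=\|Y^{1/2}G'X^{1/2}\|_F^2.$$
By the Cauchy–Binet formula, $\det(I+G^*G)$ is the sum of the squared moduli of all minors of $G$, including the empty minor. By the Schur complement formula, each minor multiplied by $\det(z-A)$ is a polynomial of degree at most $n$. Thus
$$\log\det(I+G^*G)+\log|\det(z-A)|^2$$
extends to a subharmonic function on $\mathbb C$ that is at most $2n\log|z|+O(1)$ at infinity. Jensen's formula then gives $\int_{\mathbb C}\omega\,d^2z\le\pi n$.

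Next, $\bar\partial X=-X(G')^*GX$ and $GX=Y^{1/2}GX^{1/2}$. Therefore
$$\bar\partial h=-\operatorname{tr}\Big[(RX^{1/2})\,(Y^{1/2}G'X^{1/2})^*\,(GX^{1/2})\Big].$$
The last factor is a contraction of rank at most $r$, so $|\bar\partial h|\le\sqrt{r\omega}/\sigma$.

Apply Stokes' theorem on $|z|\le2$ with small discs around the eigenvalues removed. Their boundary terms vanish in the limit because $h$ is bounded. The Cauchy–Schwarz inequality yields
$$\Big|\frac1{2\pi i}\oint_{|z|=2}h\,dz\Big|\le\frac{\sqrt r}{\pi\sigma}\sqrt{4\pi}\sqrt{\pi n}=\frac{2\sqrt{rn}}\sigma.$$
On the other hand, $\frac1{2\pi i}\oint_{|z|=2}\operatorname{tr}R\,dz=u$. On this circle $\|R\|\le1$, and $I-X$ is positive semidefinite with trace at most $r$, so $|h-\operatorname{tr}R|\le r$. The left side above is thus at least $u-2r$. This gives $\sigma\le\sigma_0$, a contradiction. ∎

### B. Nearly Invariant Subspaces under Few Constraints

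Making successive residuals orthogonal turns individual residual bounds into an operator norm bound.

**Lemma A.2 (Cost of Linear Constraints).** Let $A$ be a contraction on $\mathbb C^n$, let $\mathcal H_0$ have codimension at most $r$, and let $\theta\in(0,1]$. There is a subspace $\mathcal Y\subseteq\mathcal H_0$, of codimension at most $256r/\theta^2$ in $\mathbb C^n$, with $\|P_{\mathcal Y^\perp}A|_{\mathcal Y}\|\le\theta$.

*Proof.* The case $r=0$ is trivial. Otherwise, we choose orthonormal vectors in $\mathcal H_0$ in rounds. A round starts whenever the orthogonal complement of the vectors chosen so far has dimension $k>256r/\theta^2$, and it adds $\lceil k/4\rceil$ vectors.

To add one vector, let $\mathcal N$ be the complement of all previously chosen vectors. Let $\mathcal U\subseteq\mathcal N$ consist of the vectors orthogonal to the earlier residuals of the current round. Then $\dim\mathcal U\ge k/2$, so $\dim\mathcal U-2r\ge k/4$. Lemma A.1, applied to $P_{\mathcal N}A|_{\mathcal N}$, gives $z\in\mathbb C$ and a unit vector $x\in\mathcal H_0\cap\mathcal N$ whose residual satisfies
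$$y=P_{\mathcal N}(z-A)x\in\mathcal U,\qquad\|y\|^2\le64r/k.$$

Let $\mathcal Y$ be the span of all chosen vectors. The stopping rule gives the codimension bound. Each chosen vector satisfies $P_{\mathcal Y^\perp}Ax=-P_{\mathcal Y^\perp}y$, and the residuals of one round are orthogonal. Hence $P_{\mathcal Y^\perp}A$ has squared norm at most $64r/k$ on the span of that round.

The spans of different rounds are orthogonal, and each round leaves at most $3k/4$ dimensions. Summing from the last round backwards,
$$\|P_{\mathcal Y^\perp}A|_{\mathcal Y}\|^2\le\sum_{\text{rounds}}\frac{64r}k\le\frac{\theta^2}4\sum_{i\ge0}\Big(\frac34\Big)^i=\theta^2.\qquad∎$$
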